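# Worst-case limits of sequential rerandomization with heterogeneous groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2018) showed that, for $K$ equal groups with a common covariance matrix and a large budget of randomizations, sequential rerandomization makes the expected Mahalanobis distance $K$ times smaller than rerandomization at one time. We determine how much of this gain can be guaranteed when the covariance matrices differ and are not known in advance. There are $p\ge2$ covariates and $2N$ units, and each group is split equally.

In their normal model, with nearly equal shares of variance and a fixed average budget per group, we find the limit of the minimax expected distance as $K\to\infty$. It is positive, whereas the limit for rerandomization at one time is zero.

We then drop normality and allow every sequential design. For fixed $p$, many large groups and leverages at most $h$, where $1/N\ll h\ll1$, the minimax value is asymptotic to an explicit piecewise linear function of $hK$. Memory of earlier groups gains at most a factor of two. Once $hK\ge1+1/2+\cdots+1/(p-1)$, the limit is $p-1$, against $p$ for complete randomization.

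Finally, suppose that the running covariance matrix stays within a factor $\kappa$ of the final one. Under mild size conditions, the minimax value has order $p\min(1,hK,h\log\kappa)$, uniformly in $p$.

## 1. Introduction

Rerandomization discards treatment assignments until the Mahalanobis distance between the two arms is small (Morgan & Rubin, 2012). Zhou et al. (2018) adapted the method to units that are enrolled in $K$ groups. Under a normal approximation and for groups of equal size, their Theorem 3 shows that the sequential procedure is asymptotically $K$ times better than Morgan–Rubin complete rerandomization with the same expected number of randomizations. Faster samplers for the sequential criterion were given by Zhu & Liu (2023) and Lu et al. (2024).

The gain arises because each group cancels the imbalance left by its predecessors. Online vector balancing achieves such cancellation for arbitrary fixed covariates (Alweiss et al., 2021; Arbour et al., 2022). The best algorithms keep the accumulated imbalance bounded in mean square, provided that the covariates are bounded in a Euclidean norm known beforehand (Kulkarni et al., 2024; Aden-Ali, 2026).

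The Mahalanobis norm, however, is known only after the last group has arrived. For heterogeneous groups, Zhou et al. (2018, §5·1) extend their theorem by standardizing each group separately. The resulting criterion is a different quantity from the Mahalanobis distance of the pooled sample, since standardized differences can cancel while the actual differences do not.

One might expect that a better procedure would recover the $K$-fold gain for the pooled distance, at least when no group or unit dominates the data. We show that none does, and we identify what can be attained instead. Theorem 1 treats the normal model with a budget of randomizations. Theorem 2 treats fixed covariates and unlimited computation. Theorem 3 shows that the price of heterogeneity is exactly logarithmic. In every lower bound the covariates are fixed before the experiment and do not react to the assignments.

Section 2 sets out the framework and Section 3 contains the three theorems. Section 4 compares sequential designs with Morgan–Rubin complete rerandomization. Section 5 discusses the scope of the results and the sources of the methods. Proofs are collected in the Supplementary Material.

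## 2. Sequential designs for heterogeneous groups

There are $K$ groups of $2n$ units each, and $N=nK$. The fixed covariate matrix is $X=(X_1,\dots,X_K)\in\mathbb R^{p\times2N}$, with columns $x_i$, and $X_{1:k}=(X_1,\dots,X_k)$. We assume throughout that $p\ge2$ and that every sample covariance matrix $\mathrm{cov}(X_k)$ has rank $p$.

Write $z_i=1$ for treatment and $z_i=-1$ for control. A *sequential design* assigns exactly $n$ units of group $k$ to treatment, as a function of $X_{1:k}$ and a random seed. It may use $n$, $K$ and the bounds $h$ and $\kappa$ introduced below. Define

$$
\Delta_k=\sum_{i\text{ in group }k}z_ix_i,\qquad \Delta=\sum_{k=1}^K\Delta_k,\qquad V=2N\,\mathrm{cov}(X).
$$

We write $|x|$ for the Euclidean norm and $\|x\|^2=x^\top V^{-1}x$. The Mahalanobis distance of the pooled sample is $M_K=\|\Delta\|^2$. Under complete randomization its expectation is $p$.

Reversing all assignments according to one initial coin toss leaves $M_K$ unchanged and makes the difference in means $\hat\tau$ unbiased. If the outcome is linear in the covariates with slope $\beta$ and the effect $\tau$ is additive, then $\hat\tau-\tau=\beta^\top\Delta/N$. Thus $E(M_K\mid X)/p$ is the variance of $\hat\tau$ relative to complete randomization, averaged over any $V$-orthonormal basis of slopes.

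We also use the *normal model* of Zhou et al. (2018). Group $k$ is described by a positive definite matrix $\Sigma_k$, representing $2n\,\mathrm{cov}(X_k)$, which is revealed when the group arrives. Each randomization of the group yields an independent $\mathcal N(0,\Sigma_k)$ vector. A *rerandomization procedure* draws such vectors until a stopping time and adopts one of them as $\Delta_k$. Both decisions may use the whole past and auxiliary randomness, so threshold rules, best-choice rules and adaptive budgets are included.

In this model we take $V=\sum_k\Sigma_k$. When the group means coincide, this agrees with the earlier definition up to a factor $1+O(1/n)$.

## 3. Properties of sequential designs

### 3·1. The effect of an unknown final covariance matrix

The lower bounds in all three theorems change coordinates after each group has been assigned.

**Lemma 1.** *Let $G_1,\dots,G_K$ be fixed matrices. Let $\xi_1,\dots,\xi_K$ be independent random vectors with finite ranges, independent of the seed, and let $T_k$ be an invertible $p\times p$ matrix determined by $\xi_k$. Put*

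$$
X_k=(T_{k-1}\cdots T_1)^{-1}G_k,\qquad H_k=T_K\cdots T_kG_k .
$$

*Under any sequential design, the assignments of the first $k$ groups are functions of the seed and $\xi_1,\dots,\xi_{k-1}$. Every linearly invariant quantity, including $M_K$, may be computed with $H_k$ in place of $X_k$.*

*Proof.* The matrix $X_{1:k}$ depends only on $\xi_1,\dots,\xi_{k-1}$, and $H_k=(T_K\cdots T_1)X_k$ for every $k$. □

The lemma applies equally to the normal model. There $G_k$ is $p\times p$, $\Sigma_k=X_kX_k^\top$, and each draw is $X_kg$ for a standard normal vector $g$. In either model, a lower bound on the average over $\xi$ holds for at least one fixed value of $\xi$.

The matching upper bounds in Theorems 1 and 2 rest on the fact that this device uses up dimensions. For a positive semidefinite $Q=BB^\top$, let $|x|_Q=\min\{|w|:Bw=x\}$, with $\min\emptyset=\infty$.

**Lemma 2.** *Let $0\preceq Q\preceq V$ and $\eta>0$. If $\|x\|^2\le\eta|x|_Q^2$ throughout a subspace of dimension $r$, then $\mathrm{tr}(V^{-1}Q)\le p-r+r\eta$.*

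*Proof.* Choose coordinates in which $V=I$. A nonzero $x$ in the span of the eigenvectors of $Q$ with eigenvalues above $\eta$ satisfies $\eta|x|_Q^2<\|x\|^2$. That span therefore has dimension at most $p-r$. Hence at least $r$ eigenvalues are at most $\eta$, and the others are at most one. □

### 3·2. Minimax imbalance for a given number of randomizations

For $s\ge1$, let $v_r(s)=E(\chi^2_r\mid\chi^2_r\le a)/r$, where $\mathrm{pr}(\chi_r^2\le a)=1/s$. Morgan–Rubin complete rerandomization with $S$ expected randomizations has expected distance $E(M)=p\,v_p(S)$, whatever the matrices $\Sigma_k$ are.

Call $\mathrm{tr}(V^{-1}\Sigma_k)$ the *share* of group $k$. The shares sum to $p$, and for homogeneous groups each equals $p/K$. Let $\mathcal C_K$ be the set of sequences $(\Sigma_1,\dots,\Sigma_K)$ in which every share is at most $p/(K-1)$. Define

$$
R^{\rm nor}(K,S)=\inf\,\sup_{\mathcal C_K}E(M_K).
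$$

The infimum is over procedures whose expected total number of randomizations is at most $S$ on every sequence in $\mathcal C_K$. Let

$$
\Psi_p(s)=\min\Big\{\sum_{r=1}^{p-1}v_r(t_r):\ t_r\ge1,\ \ 1+\sum_{r=1}^{p-1}t_r=ps\Big\}.
$$

**Theorem 1.** *Consider the normal model, with $p\ge2$ and $K$ a multiple of $p$.*

*(i) For every $S\ge K$, we have $R^{\rm nor}(K,S)\ge\Psi_p(S/K)$.*

*(ii) For fixed $p$ and $s>1$, we have $R^{\rm nor}(K,sK)\to\Psi_p(s)>0$ as $K\to\infty$.*

*Proof.* See Appendix A·2. □

*Remark 1.* The procedure that approaches this limit divides enrollment into $p$ equal phases. In phase $j<p$ it spends at most about $t_{p-j}$ randomizations per group. In the last phase it spends barely more than one per group. By contrast, the optimal strategy for homogeneous groups with $K$ fixed and $S\to\infty$ spends almost the whole budget on the last group (Zhou et al., 2018, Proposition 2).

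The next bound remains informative when $K$ is fixed and $S\to\infty$.

**Proposition 1.** *In the normal model, $R^{\rm nor}(K,S)\ge v_p(2S/K)/K$ for all $p\ge2$ and $S\ge K\ge2$.*

*Proof.* See Appendix A·3. □

### 3·3. Minimax imbalance over all sequential designs

We now remove both the normal approximation and the budget. Let $\bar x_{k(i)}$ be the mean of the group containing unit $i$. Define the largest leverage and the corresponding minimax value by

$$
h(X)=\max_i\|x_i-\bar x_{k(i)}\|^2,\qquad R(h)=\inf\sup_{h(X)\le h}E(M_K\mid X),
$$

where the infimum is over all sequential designs. The average leverage is at most $p/(2N)$. For $c\ge0$, put

$$
f_p(c)=\max\Big\{\sum_{r=1}^{p-1}r\lambda_r:\ 0\le\lambda_r\le\frac1r,\ \ \sum_{r=1}^{p-1}\lambda_r\le c\Big\}.
$$

The maximum is attained by filling the largest $r$ first. Hence $f_p$ is concave and piecewise linear, with $f_p(0)=0$ and right derivative $p-1-\lfloor f_p\rfloor$. For example, $f_2(c)=\min(c,1)$ and $f_3(c)=\min(2c,\,c+1/2,\,2)$. The choice $\lambda_r=\min(1,c)/(p-1)$ gives

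$$
f_p(c)\ge(p/2)\min(1,c).\tag{1}
$$

**Theorem 2.** *Fix $p\ge2$, and let $n\to\infty$, $K\to\infty$, $h\to0$ and $Nh\to\infty$. Then*

$$
R(h)\big/f_p(hK)\to1 .
$$

*In particular, $R(h)\to p-1$ if $hK\ge\sum_{r=1}^{p-1}1/r$.*

*Proof.* See Appendix A·4. □

*Remark 2.* The formula can be read as follows. Suppose that a group varies much more than its predecessors in $r$ directions. It can then add $rh$ to the expected distance, with signs that are revealed only after it has been assigned. Since its leverages are small, those $r$ directions must receive almost all their variance later. By Lemma 2, the imbalance accumulated so far is then at most about $p-r$. The rate of damage therefore falls as damage accumulates, and it reaches zero at $p-1$.

### 3·4. Bounded heterogeneity

Let $\kappa(X)$ be the least $\kappa\ge1$ for which

$$
\kappa^{-1}\mathrm{cov}(X)\preceq\mathrm{cov}(X_{1:k})\preceq\kappa\,\mathrm{cov}(X)\qquad(k=1,\dots,K).
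$$

It measures how far the interim norms used by sequential rerandomization are from the final norm. Let $R(h,\kappa)$ be the minimax value over data with $h(X)\le h$ and $\kappa(X)\le\kappa$.

**Theorem 3.** *There are absolute positive constants $c$, $C$ and $C_0$ such that, whenever $n\ge p\ge2$, $K\ge6$, $C_0p/N\le h\le1$ and $\kappa\ge C_0$,*

$$
c\,p\min(1,hK,h\log\kappa)\le R(h,\kappa)\le C\,p\min(1,hK,h\log\kappa).
$$

*Proof.* See Appendix A·6. □

## 4. Comparing sequential designs with Morgan–Rubin complete rerandomization

For homogeneous groups of equal size, $E(M_K)/E(M)\to1/K$ as $S\to\infty$ (Zhou et al., 2018, Corollary 1). Since $v_r(s)$ has order $s^{-2/r}$, Proposition 1 and Theorem 1(i) give the following counterpart.

**Corollary 1.** *In the normal model, let $p\ge2$, let $K$ be a multiple of $p$ and let $S\ge K$. There is a constant $c_p>0$, depending only on $p$, such that*

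$$
\frac{R^{\rm nor}(K,S)}{E(M)}\ge c_p\max\Big\{K^{2/p-1},\ \big(K^p/S\big)^{2/\{p(p-1)\}}\Big\}.
$$

No budget, therefore, secures a gain of order $K$ uniformly over $\mathcal C_K$. With two covariates the guaranteed gain is bounded. If $S=o(K^p)$, every rerandomization procedure is worse than complete rerandomization by an unbounded factor on some sequence in $\mathcal C_K$.

For fixed covariates there are two further benchmarks. Call a design *memoryless* if it assigns each group independently, using only that group's covariates.

**Proposition 2.** *Let $h(X)\le h$.*

*(i) If all units are available at once, some design has expected distance at most $4ph$.*

*(ii) Some memoryless design has $E(M_K\mid X)\le\min(2p,4phK)$.*

*(iii) Under the conditions of Theorem 2, some memoryless design has $E(M_K\mid X)\le\{1+o(1)\}\,p\min(1,hK)$, uniformly in $X$.*

*Proof.* See Appendix A·5. □

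When $hK\le1$ and $\log\kappa\le K$, Theorem 3 shows that the bound in (ii) can be improved by a factor of order $K/\log\kappa$, and by no more. Without a bound on $\kappa$, very little improvement remains.

**Corollary 2.** *Assume the conditions of Theorem 2.*

*(i) The minimax value over memoryless designs is at most $\{2+o(1)\}R(h)$.*

*(ii) Consider Morgan–Rubin complete rerandomization with threshold equal to the median of $\chi^2_p$. Uniformly over $h(X)\le h$, it uses $2+o(1)$ randomizations on average and has expected distance at most $p-2\log2+o(1)$.*

*Proof.* See Appendix A·7. □

Suppose that $hK\ge\sum_{r<p}1/r$. Because $2\log2>1$, two randomizations of the whole sample, on average, then give a better worst-case guarantee than any sequential design with unlimited computation.

## 5. Discussion

### 5·1. Scope of the results

These are worst-case statements. They do not contradict the homogeneous theorem of Zhou et al. (2018) or its extension to the separately standardized criterion. They show that the extension does not carry over uniformly to the distance that governs the variance of $\hat\tau$.

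The extremal data for Theorems 1 and 2 are severely ill-conditioned. For fixed covariates, Theorem 3 shows that this is necessary: the full loss occurs only when $\log\kappa$ is at least of order $\min(K,1/h)$. It also has a positive side. When $\kappa$ is bounded, a sequential design attains the order $ph$ of Proposition 2(i) with no distributional assumption.

We have treated only equal group sizes and equal allocation. The constants in Theorem 3 are not sharp, and for $K$ fixed with $S\to\infty$ we have proved only lower bounds.

### 5·2. Relation to online balancing

Our designs use several known devices. Passing to a vertex of a polytope goes back to Beck & Fiala (1981) and underlies the cube method of Deville & Tillé (2004). The auxiliary walk in Theorem 1 preserves a normal law, an idea taken from Liu et al. (2022).

Writing arriving vectors in a growing dictionary and balancing their coefficients is the reduction from discrepancy to online factorization of Nikolov et al. (2026). The dictionary in Theorem 3, with its determinant argument, is the online coreset of Woodruff & Yasuda (2022). The upper bound in that theorem is thus a short combination of existing tools.

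Lemma 1 is in the spirit of the halving argument that makes thresholds hard to learn online (Littlestone, 1988). Kotłowski (2017) obtains a related lower bound for linearly invariant online learning in dimension two or more, using inputs that depend on the learner's earlier moves.

To our knowledge, the lower bounds for covariates fixed in advance, the exact values $\Psi_p$ and $f_p$, and the necessity of the factor $\log\kappa$ are new.

---

# Supplementary Material

## Appendix A: Proofs

### A·1. Auxiliary results

**Lemma A1.** *The function $v_r(s)$ is continuous and decreasing in $s$, nondecreasing in $r$, and of order $s^{-2/r}$ on $s\ge1$ for fixed $r$. If $Y\ge0$ and $\mathrm{pr}(Y\le a)\le s\,\mathrm{pr}(\chi_r^2\le a)$ for all $a$, then $E(Y)\ge r\,v_r(s)$.*

*Proof.* The variable $Y$ is stochastically no smaller than the truncated $\chi^2_r$ variable that defines $v_r(s)$. This proves the last claim.

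Next, $\chi^2_{r+1}/(r+1)$ is the average of $r+1$ leave-one-out means, each distributed as $\chi_r^2/r$. By the last claim, each has conditional expectation at least $v_r(s)$ on any event of probability $1/s$. Thus $v_{r+1}(s)\ge v_r(s)$.

Continuity and monotonicity in $s$ are clear. The order follows because the $\chi^2_r$ density has order $a^{r/2-1}$ near zero. □

Suppose that a group is randomized $\nu$ times, using standard normal vectors $g^{(1)},g^{(2)},\dots$, and that $g$ is the one adopted. The event $\{\nu\ge i\}$ is independent of $g^{(i)}$. Hence, for every function $\phi\ge0$,

$$
E\{\phi(g)\}\le\sum_iE\{1(\nu\ge i)\phi(g^{(i)})\}=E(\nu)\,E\{\phi(g^{(1)})\}.\tag{A1}
$$

Theorem 1 of Kulkarni et al. (2024) provides an online algorithm with the following property. For any fixed vectors $w_1,w_2,\dots$ with $|w_t|\le1$, it chooses random signs $\sigma_t$ such that every partial sum $Y=\sum_t\sigma_tw_t$ satisfies $E\exp\{(\theta^\top Y)^2/100\}\le2$ for all unit vectors $\theta$. Since $e^x\ge1+x$, every fixed matrix $A$ satisfies

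$$
E|AY|^2\le100\,\mathrm{tr}(AA^\top).\tag{A2}
$$

The lower bounds in Theorems 1 and 2 apply Lemma 1 with the following maps. Each group has a *phase* $j\in\{1,\dots,p\}$, nondecreasing in $k$. Some groups in phases $j<p$ are called *active*. For an active group, $T_k$ fixes the coordinate vectors $e_1,\dots,e_j$, and

$$
T_ke_l=\rho e_l+\xi_{kl}e_j\qquad(l>j),
$$

where $\rho>0$ and the $\xi_{kl}$ are independent fair signs. For the other groups, $T_k=I$.

Every map from phase $j$ onwards fixes $e_j$. So, for an active group $k$ in phase $j$,

$$
T_K\cdots T_ke_l\to\xi_{kl}e_j\qquad(l>j,\ \rho\downarrow0).\tag{A3}
$$

Limits in $\rho$ are taken with all other parameters fixed. They are uniform in $\xi$, which has finitely many values.

### A·2. Proof for Theorem 1

Let $m=K/p$, and let phase $j$ consist of groups $(j-1)m+1,\dots,jm$.

**Lower bound.** In phase $j<p$, write $r=p-j$, make every group active, and take $G_k=\mathrm{diag}\{\rho I_j,(rm)^{-1/2}I_r\}$. In phase $p$, take $G_k=\mathrm{diag}(\rho I_{p-1},m^{-1/2})$.

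By (A3), $H_kH_k^\top\to e_je_j^\top/m$ for every group in phase $j$. In these coordinates $V\to I$ and every share tends to $p/K$. The sequence therefore lies in $\mathcal C_K$ for small $\rho$.

Let $g_k$ be the vector adopted in group $k$, so that the imbalance is $\sum_kH_kg_k$. By (A1), $E|g_k|^2\le pS$. Replacing $H_k$ and $V$ by their limits therefore changes $E(M_K)$ by $o(1)$ as $\rho\downarrow0$, uniformly over procedures. After this replacement, coordinate $j<p$ of the imbalance is

$$
(rm)^{-1/2}\sum_{k\text{ in phase }j}\ \sum_{l>j}\xi_{kl}g_{kl}.
$$

By Lemma 1, $\xi_k$ is independent of $(g_1,\dots,g_k,\xi_1,\dots,\xi_{k-1})$. The terms are thus orthogonal, and the second moment is $(rm)^{-1}\sum_k\sum_{l>j}E(g_{kl}^2)$.

Let $t_r$ be the expected number of randomizations per group in phase $j$, averaged over the phase and over $\xi$. For $k$ uniform in the phase, (A1) shows that $Y=\sum_{l>j}g_{kl}^2$ satisfies the condition of Lemma A1 with $s=t_r$. The second moment is therefore at least $v_r(t_r)$.

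Every group needs at least one randomization, so $t_r\ge1$ and $1+\sum_rt_r\le pS/K$. Summing over $j<p$ proves (i).

**Upper bound.** Put $t_0=1$ and $v_0=0$. Fix $t_1,\dots,t_{p-1}\ge1$ and $\epsilon>0$ with $(1+2\epsilon)\sum_{r=0}^{p-1}t_r\le ps$. Constants below may depend on these choices, and $K$ is large.

Let $V_k=\Sigma_1+\cdots+\Sigma_k$, with $V_0=0$. When group $k$ arrives, choose $B$ such that

$$
\Sigma_k=BB^\top,\qquad V_{k-1}=B\,\mathrm{diag}(q_1,\dots,q_p)B^\top,
$$

and write each draw as $Bg$. Call coordinate $i$ *new* if $q_i<K^{1/2}$, and *old* otherwise. Let $r_k$ be the number of new coordinates.

A draw is accepted if it passes two independent tests, one on each set of coordinates. Given the past, the two parts of the adopted vector are independent, and each is conditioned only on its own test. Write $\Delta_k=\Delta_k'+\Delta_k''$ for the new and old parts.

*New coordinates.* In phase $j$, require their sum of squares to lie below the $1/t_{p-j}$ quantile of $\chi^2_{r_k}$. The test is omitted if $r_k=0$. The vectors $\Delta'_k$ are independent and centred, and $\mathrm{cov}(\Delta_k')\preceq v_{r_k}(t_{p-j})\Sigma_k$.

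If $w$ is supported on the new coordinates, then

$$
\|Bw\|^2\le\frac{p|w|^2}{K-1},\qquad |Bw|^2_{V_{k-1}}\ge K^{-1/2}|w|^2.
$$

The bound on the shares of groups $k,\dots,K$ and Lemma 2 now give

$$
\frac{p(k-2)}{K-1}\le\mathrm{tr}(V^{-1}V_{k-1})\le p-r_k+O(K^{-1/2}).
$$

As $r_k$ is an integer, $r_k\le p-j$ for all but $O(K^{1/2})$ groups of phase $j$. By Lemma A1,

$$
E\Big\|\sum_k\Delta_k'\Big\|^2\le\sum_{r=1}^{p-1}v_r(t_r)+o(1).\tag{A4}
$$

*Old coordinates.* Maintain $u_0=0$ and $u_k=u_{k-1}+\Delta_k''+\epsilon^{1/2}\zeta_k$, where $\zeta_k\sim\mathcal N(0,\Sigma_k)$ is independent auxiliary noise. Put $y=B^{-1}u_{k-1}$. For old $i$, define

$$
\mu_i=-\gamma_iy_i,\qquad\gamma_i=1-\{1-1/(\epsilon q_i)\}^{1/2}\le1/(\epsilon q_i).
$$

First consider an ideal process in which the old coordinates of $g$ have conditional law $\mathcal N(\mu,I)$. If $u_{k-1}\sim\mathcal N(0,\epsilon V_{k-1})$, the $y_i$ are independent $\mathcal N(0,\epsilon q_i)$ variables. Since $(1-\gamma_i)^2\epsilon q_i+1=\epsilon q_i$, adding $\Delta_k''$ preserves this law. By induction, $u_k\sim\mathcal N(0,\epsilon V_k)$ for all $k$. From $\sum_k\Delta_k''=u_K-\epsilon^{1/2}\sum_k\zeta_k$ we obtain

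$$
E\Big\|\sum_k\Delta_k''\Big\|^2\le4\epsilon p.\tag{A5}
$$

Moreover, $\mathrm{var}(\mu_i)\le1/(\epsilon K^{1/2})$. Hence $|\mu|>K^{-1/8}$ has probability $O\{\exp(-cK^{1/4})\}$ in the ideal process.

The actual procedure replaces $\mu$ by zero when $|\mu|>K^{-1/8}$. It then passes a draw with probability $\min\{1,\Lambda/(1+\epsilon)\}$, where $\Lambda=\exp(\mu^\top g_{\rm old}-|\mu|^2/2)$.

Under $\mathcal N(\mu,I)$ we have $\log\Lambda\sim\mathcal N(|\mu|^2/2,|\mu|^2)$. So the event $\Lambda>1+\epsilon$ has probability $\pi=O\{\exp(-cK^{1/4})\}$ under that law. The test is therefore passed with probability at least $(1-\pi)/(1+\epsilon)\ge1/(1+2\epsilon)$. The accepted law is within total variation distance $\pi$ of $\mathcal N(\mu,I)$.

The actual and ideal processes can thus be coupled to agree except with probability $O\{K\exp(-cK^{1/4})\}$. The conditional density of each adopted $g$ is at most a constant times the standard normal density, and $\|Bg\|\le|g|$. Hence the actual process has $E\|\sum_k\Delta_k''\|^4=O(K^4)$. By the Cauchy–Schwarz inequality, it satisfies (A5) up to $o(1)$.

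The expected total number of randomizations is at most $m(1+2\epsilon)\sum_{r=0}^{p-1}t_r\le sK$. All the estimates are uniform over $\mathcal C_K$, so (A4) and (A5) yield

$$
\limsup_{K\to\infty}R^{\rm nor}(K,sK)^{1/2}\le\Big\{\sum_{r=1}^{p-1}v_r(t_r)\Big\}^{1/2}+2(\epsilon p)^{1/2}.
$$

Let $\epsilon\downarrow0$, and then let $(t_r)$ approach a minimizer for $\Psi_p(s)$, which is possible because $s>1$. With (i), this proves (ii). □

### A·3. Proof for Proposition 1

Run the procedure on $\Sigma_1=\cdots=\Sigma_K=I$. Some group $m>K/2$ receives at most $2S/K$ randomizations in expectation.

A ball of given radius has largest standard normal probability when it is centred at zero. Condition on the first $m-1$ groups and argue as in (A1). This shows that $Y=|\Delta_1+\cdots+\Delta_m|^2$ satisfies the condition of Lemma A1 with $r=p$ and $s=2S/K$. So some coordinate $i$ of $\Delta_1+\cdots+\Delta_m$ has second moment at least $v_p(2S/K)$.

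Now replace each $\Sigma_k$ with $k>m$ by the diagonal matrix with entry $\rho$ in position $i$ and entries $pm/(pm-K)$ elsewhere. This does not affect the first $m$ groups.

As $\rho\downarrow0$, we have $V_{ii}\to m$, while the other diagonal entries of $V$ equal $mK(p-1)/(pm-K)$. Every share then tends to $p/K$, so the sequence lies in $\mathcal C_K$ for small $\rho$. By (A1), the later groups contribute $o(1)$ in mean square to coordinate $i$. Hence $E(M_K)\ge v_p(2S/K)/m-o(1)$, and $m\le K$. □

### A·4. Proof for Theorem 2

By (1) and the assumptions,

$$
h=o\{f_p(hK)\},\qquad 1/n=o\{f_p(hK)\}.\tag{A6}
$$

**Lower bound.** Fix $\epsilon\in(0,1)$ and put $a^2=(1-\epsilon)h$. Let $(\lambda_r)$ attain $f_p\{(1-\epsilon)a^2K\}$. Define

$$
m_j=\lfloor\lambda_{p-j}/a^2\rfloor\quad(j<p),\qquad m_p=0,\qquad b_j=\Big\lceil\frac{1-a^2(p-j)m_j}{2a^2}\Big\rceil\ge0 .
$$

The matrices $G_k$ of phase $j$ are as follows.

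1. First come $\lceil b_j/n\rceil$ inactive groups. Together they contain $b_j$ pairs of units $\pm ae_j$, each pair within one group. Their other units are at zero.
2. Then come $m_j$ active groups. Each has one unit at $ae_l$ for every $l>j$ and its other units at zero, and is then translated to have mean zero.

Translation does not change $\Delta_k$, because the group is split equally.

There are at most $(1-\epsilon)K$ active groups and $O\{1+1/(nh)\}=o(K)$ inactive ones. Complete the sequence to $K$ groups with zero matrices in phase $p$. Finally, add $\rho G$ to every $G_k$, where $G$ is a fixed matrix of rank $p$ whose columns sum to zero. Every group then has a covariance matrix of rank $p$ for all small $\rho>0$.

By (A3), in the limit $\rho\downarrow0$ all columns of $H_k$ in phase $j$ lie on the axis $e_j$. They have length at most $a\{1+p/(2n)\}$. An active group has sum of squares between $a^2(p-j)\{1-p/(2n)\}$ and $a^2(p-j)$.

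The limiting total sum-of-squares matrix is therefore diagonal, with entries between $1-p/(2n)$ and $1+2a^2$. Thus the limiting $V$ is $I+o(1)$. Also $h(X)<h$ for large $n$ and small $\rho$.

In the limit, coordinate $j$ of the imbalance is

$$
\alpha_j+a\sum_{k\text{ active in phase }j}\ \sum_{l>j}z_{kl}\xi_{kl}.
$$

Here $\alpha_j$ comes from the inactive groups of the phase, and $z_{kl}=\pm1$ is the assignment of the unit placed at $ae_l$. The convergence is uniform over the finitely many assignments.

For every $\rho$, Lemma 1 makes the terms of this expression orthogonal. Its second moment is therefore at least $a^2(p-j)m_j$. By concavity of $f_p$,

$$
\sum_ja^2(p-j)m_j\ge f_p\{(1-\epsilon)^2hK\}-p^2h\ge(1-\epsilon)^2f_p(hK)-p^2h .
$$

With (A6) and $\epsilon\downarrow0$, this gives $\liminf R(h)/f_p(hK)\ge1$.

**Upper bound.** Centre each $x_i$ at its group mean, keeping $V$ as defined from the original data. Then $\|x_i\|^2\le h$ and $\sum_ix_ix_i^\top\preceq V$. Fix $\delta>0$, set $Q_0=0$, and treat group $k$ as follows.

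1. Take a vertex $\tilde z$ of $\{\tilde z\in[-1,1]^{2n}:\sum\tilde z_ix_i=0,\ \sum\tilde z_i=0\}$. The set $F=\{i:|\tilde z_i|<1\}$ has at most $p+1$ elements.

2. Look for $w$ supported on $F$ with $\max_i|w_i|=1$ and $|\sum w_ix_i|_{Q_{k-1}}\le\delta$. If there is one, replace $\tilde z$ by $\tilde z+tw$, with $|t|$ the smallest value that removes an element from $F$; necessarily $|t|\le1$. Repeat until no such $w$ exists. Call the final set $F_k$, and put
$$
r_k=|F_k|,\qquad y_k=\sum\tilde z_ix_i,\qquad Q_k=Q_{k-1}+\sum_{i\in F_k}x_ix_i^\top .
$$

3. Round the coordinates in $F_k$ independently to $\pm1$, preserving their means. Let $u_k$ be the resulting change in the signed sum of covariates.

4. The sum of the signs is now even and at most $2(p+1)$ in absolute value. Equalize the arms by moving a uniformly chosen set of the required size, at most $p+1$, out of the larger arm. Let $u_k'$ be the resulting change.

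5. Multiply all signs of the group by $\sigma_k$, defined below.

The choices in steps 1 and 2 follow a fixed rule, so $y_k$, $F_k$ and $Q_k$ are not random. We have $\Delta_k=\sigma_k(y_k+u_k+u_k')$.

Step 2 makes at most $p+1$ moves, so $|y_k|_{Q_{k-1}}\le(p+1)\delta$. Thus $y_k=(p+1)\delta\sum_iw_{ki}x_i$ for some $w_k\in\mathbb R^{2N}$ that is supported on $F_1\cup\dots\cup F_{k-1}$ and has $|w_k|\le1$. Obtain $\sigma_k$ by giving the algorithm of (A2) the input $2^{-1/2}(w_k,\mathbf e_k)$, where $\mathbf e_k$ is the $k$th coordinate vector of $\mathbb R^K$. These signs are independent of steps 3 and 4.

Write $\Omega=\mathrm{tr}(V^{-1}Q_K)$. Apply (A2) to the first block of the input, using the matrix with columns $V^{-1/2}x_i$ for $i\in\bigcup_kF_k$ and zero otherwise. This gives the first inequality below, and independence of the roundings gives the second:

$$
E\Big\|\sum_k\sigma_ky_k\Big\|^2\le200(p+1)^2\delta^2\Omega,\qquad E\Big\|\sum_k\sigma_ku_k\Big\|^2\le\Omega .
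$$

In step 4 each unit is moved with probability at most $(p+1)/n$. By the Cauchy–Schwarz inequality,

$$
\sum_kE\|u_k'\|^2\le\frac{4(p+1)^2}{n}\sum_i\|x_i\|^2\le\frac{4p(p+1)^2}{n}.\tag{A7}
$$

Applying (A2) to the second block, conditionally on the $u_k'$, gives $E\|\sum_k\sigma_ku_k'\|^2\le800p(p+1)^2/n$. Altogether,

$$
E(M_K\mid X)^{1/2}\le\{1+15(p+1)\delta\}\,\Omega^{1/2}+29(p+1)(p/n)^{1/2}.\tag{A8}
$$

It remains to bound $\Omega$. Every nonzero $w$ supported on $F_k$ satisfies $|\sum w_ix_i|_{Q_{k-1}}>\delta\max|w_i|$. The vectors indexed by $F_k$ are therefore linearly independent, and $r_k\le p$. Also $\|\sum w_ix_i\|\le ph^{1/2}\max|w_i|$. Lemma 2, applied to their span with $\eta=p^2h/\delta^2$, gives

$$
\mathrm{tr}(V^{-1}Q_{k-1})\le p-r_k+p\eta .
$$

Put $\omega_k=\mathrm{tr}(V^{-1}Q_k)-p\eta-ph$. Then

$$
\omega_0<0,\qquad\omega_k\le\omega_{k-1}+r_kh,\qquad\omega_k\le p-r_k .
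$$

We claim that $\omega_k\le f_p(kh)$ for all $k$. At a first index where this failed, we would have $f_p<p-r_k$ on $[0,kh]$. The slope $p-1-\lfloor f_p\rfloor$ would then be at least $r_k$ on that interval. It would follow that

$$
f_p(kh)\ge f_p\{(k-1)h\}+r_kh\ge\omega_k,
$$

a contradiction. Hence $\Omega\le f_p(hK)+p^3h/\delta^2+ph$. Substitute this into (A8), use (A6), and let $\delta\downarrow0$. □

### A·5. Proof for Proposition 2

Pair the units within each group, and let $d_1,\dots,d_N$ be the pair differences. Then $\|d_t\|^2\le4h$ and $\sum_t\|d_t\|^2\le2p$. Any choice of signs for the $d_t$ splits every group equally.

A vertex of $\{\tilde z\in[-1,1]^N:\sum\tilde z_td_t=0\}$ has at most $p$ fractional coordinates. Rounding them independently, preserving their means, proves (i). Doing the same separately in each group proves (ii).

For (iii), use the design of Appendix A·4 with $Q_{k-1}$ replaced by zero in step 2 and with independent fair signs $\sigma_k$. Then $y_k=0$ and $r_k\le p$, so $\sum_kE\|u_k\|^2\le\min(p,phK)$. Step 4 is negligible by (A7), since $1/n=o\{\min(1,hK)\}$. □

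### A·6. Proof for Theorem 3

**Upper bound.** By Proposition 2(ii), it suffices to attain order $ph\log\kappa$. Start with $Q=Q_0=(2Nh/\kappa)\,\mathrm{cov}(X_1)$ and $B=Q_0^{1/2}$. Then $h\kappa^{-2}V\preceq Q_0\preceq hV$.

Process the pair differences $d_t$ in order. If $d_t^\top Q^{-1}d_t>1$, append $d_t$ to $B$ as a column and add $d_td_t^\top$ to $Q$. In either case we now have $Q=BB^\top$ and $d_t=Bw_t$ for some $|w_t|\le1$. Pad $w_t$ with zeros to dimension $p+N$, and let the algorithm of (A2) choose the sign of the pair.

Suppose that $J$ columns are appended in all. For the final $Q$,

$$
E(M_K\mid X)\le100\,\mathrm{tr}(V^{-1}Q)\le100h(p+4J).
$$

Each appended column at least doubles $\det Q$. By the inequality of arithmetic and geometric means,

$$
2^J\le\det Q/\det Q_0\le\{\kappa^2(1+4J/p)\}^p .
$$

Therefore $J\le Cp\log\kappa$, as required.

**Lower bound.** Let $q=\lfloor p/2\rfloor$, $K_1=\lfloor K/3\rfloor$ and $\ell=\lfloor n/p\rfloor$. Put

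$$
b^2=\frac1{K_1\ell},\qquad a^2=c_1h,\qquad L=\min\Big\{K_1,\ \lceil2/h\rceil,\ \big\lfloor\tfrac12\log_4\kappa\big\rfloor\Big\},
$$

where $c_1\le1$ is a small absolute constant. We have $K\le4K_1$, $b^2\le8p/N$ and $La^2\le3$. Also $L\ge2$ if $C_0\ge256$.

Apply Lemma 1 with the following groups, placing all unlisted units at zero.

1. Each of the first $K_1$ groups has $\ell$ units at each of $be_1,\dots,be_p$, and $T_k=I$.
2. Each of the next $L$ groups, indexed by $t=1,\dots,L$, has one unit at $ae_{q+l}$ for every $l\le q$. Its map sends $e_{q+l}$ to $e_{q+l}/2+\xi_{tl}e_l$ and fixes the other coordinate vectors. The $\xi_{tl}$ are independent fair signs.
3. Each remaining group has $\ell$ units at $be_{q+l}$ for every $l\le q$, and $T_k=I$.

Centre every group. We show below that $h(X)<h$ and $\kappa(X)<\kappa$. Full rank in every group can then be obtained by an arbitrarily small perturbation, as in Appendix A·4.

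*The constraints.* The product of the maps indexed by $t,\dots,L$ sends $e_{q+l}$ to

$$
2^{t-L-1}e_{q+l}+\theta_{tl}e_l,\qquad\theta_{tl}=\sum_{i=t}^L2^{t-i}\xi_{il},\qquad|\theta_{tl}|\le2 .
$$

Let $P$ be this product for $t=1$. Its singular values lie between $2^{-L}/3$ and $3$.

Let $U_k$ be the sum-of-squares matrix of group $k$ in the final coordinates, before centring. At most $n$ of its units are nonzero. By the Cauchy–Schwarz inequality, its centred sum-of-squares matrix lies between $U_k/2$ and $U_k$.

The three sets of groups contribute as follows to $\sum_kU_k$.

- Each group in the first set has $U_k=PP^\top/K_1$. Their sum is at most $9I$ and dominates the projection onto the coordinate vectors fixed by $P$.
- The second set contributes at most $5La^2I\preceq15I$.
- The third set contributes between one and four times the projection onto $e_{q+1},\dots,e_{2q}$.

Hence $I\preceq\sum_kU_k\preceq28I$, and so $I/2\preceq V\preceq CI$. It follows that $h(X)\le C(a^2+b^2)<h$, provided that $c_1$ is small and $C_0$ is large.

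Considering $k\le K_1$ and $k>K_1$ separately gives

$$
PP^\top\preceq(K/k)\sum_{i\le k}U_i\preceq112I\qquad(k=1,\dots,K).
$$

All groups have mean zero, so the middle matrix is within absolute constant factors of $2N\,\mathrm{cov}(X_{1:k})$. Therefore $\kappa(X)\le C4^L\le C\kappa^{1/2}<\kappa$ for large $C_0$.

*The imbalance.* Fix $l\le q$ and suppress it from the notation. Coordinate $l$ of the imbalance is $\alpha+\alpha'\theta_1+a\sum_tz_t\theta_t$. Here $\alpha$ and $\alpha'$ are determined by the assignments of the first $K_1$ groups, and $z_t$ is the assignment of the unit at $ae_{q+l}$. This coordinate equals

$$
\alpha+\sum_{t=1}^L\xi_ty_t,\qquad y_1=\alpha'+az_1,\qquad y_t=y_{t-1}/2+az_t .
$$

By Lemma 1 the terms are orthogonal, so the second moment is at least $\sum_tE(y_t^2)$. For $t\ge2$,

$$
a^2=(y_t-y_{t-1}/2)^2\le\tfrac54(y_t^2+y_{t-1}^2).
$$

The second moment is thus at least $\tfrac45a^2\lfloor L/2\rfloor$. Summing over $l\le q$ and using $V\preceq CI$ gives

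$$
E(M_K)\ge c'phL\ge c\,p\min(1,hK,h\log\kappa).\qquad\square
$$

### A·7. Proof for Corollary 2

Part (i) follows from Proposition 2(iii), Theorem 2 and (1).

For (ii), let $\bar x$ be the overall mean. Since $2n(\bar x_k-\bar x)(\bar x_k-\bar x)^\top\preceq V$, we have $\max_i\|x_i-\bar x\|^2\le2h+1/n\to0$.

The theorem of Hájek (1960) states that the standardized sum of a random half of a finite population is asymptotically normal when the largest squared deviation is negligible relative to the total sum of squares. Apply it to every linear combination of the standardized covariates. Along any sequence of admissible $X$, the distance under complete randomization then converges in law to $\chi^2_p$.

The acceptance probability therefore tends to $1/2$. The accepted distance is bounded, so its expectation tends to

$$
p\,v_p(2)=p-\min_aE|\chi^2_p-a|.
$$

Write $\chi^2_p$ as $\chi^2_2$ plus an independent variable, and condition on the latter. The minimum is then at least $\min_aE|\chi_2^2-a|=2\log2$. □
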